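# The prediction error of the relaxed Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Lasso selects variables and then re-estimates their coefficients on the same data. It is discontinuous in the data, so the exact risk theory for convex estimators does not apply. We determine its prediction error in Gaussian linear models with bounded signal-to-noise ratio, without any sparsity assumption, whenever the Lasso at a fixed penalty selects at most $(1-\delta)n$ variables.

For every covariance matrix and every number $p$ of predictors, the error along the line joining the Lasso to its least-squares refit is an explicit function of the Lasso's error and the logarithmic slopes of its training and test error curves. If the covariance is well conditioned and $\log p=o(n)$, the error is estimated consistently from the two fits alone. This estimate covers the original relaxed Lasso and reweighted second stages, and gives the best linear relaxation in closed form.

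For independent predictors, bounded i.i.d. rescaled coefficients and $p$ proportional to $n$, refitting the optimally tuned Lasso by least squares multiplies its limiting error by a factor in $(1,5/4]$. In that setting, linear relaxation never beats the best Lasso at low signal-to-noise ratio. At high signal-to-noise ratio it does so at every sparsity level below the Donoho–Tanner boundary.

*Keywords:* High dimensionality; Relaxed Lasso; Post-Lasso least squares; Generalised cross-validation; Degrees of freedom

## 1. Introduction

The relaxed Lasso of Meinshausen (2007) uses one parameter $\lambda$ for variable selection and a second parameter $\phi$ for shrinkage. It contains the Lasso ($\phi=1$) and the Lars–OLS hybrid of Efron et al. (2004) ($\phi=0$). The simulations of Meinshausen (2007) and Hastie et al. (2020) indicate that its main virtue is adaptation to the signal-to-noise ratio.

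Rates of convergence cannot explain this. The results of Meinshausen (2007) concern models with $O(\log n)$ variables, and the bounds of Belloni and Chernozhukov (2013) need sparsity and are not exact. In the simulations, by contrast, the Lasso selects as many as 121 variables from 200 observations, and the competing methods differ by constant factors. To decide when and how far to relax, one needs the prediction error itself.

For one-stage convex estimators, such a theory exists (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Celentano et al., 2023). The error can be estimated by generalised cross-validation (Bellec, 2023), and there are analogous estimates for Lipschitz iterations (Bellec and Tan, 2024) and two-stage ridge regression (Dang et al., 2026). These estimators depend continuously on the data. The relaxed Lasso jumps whenever a variable enters the model.

For fixed designs, Tibshirani (2015) identified the effect of such jumps on the in-sample risk and called it the search degrees of freedom. For the Lars–OLS hybrid, Mikkelsen and Hansen (2018) expressed this quantity through the derivative of the expected model size and proposed a kernel estimate, which they assessed by simulation. Liu (2026) bounds the improvement from ridge-type refits. Nakanishi-Ohno et al. (2016) computed the training error of a least-squares refit by the replica method. We are not aware of a published exact formula for the out-of-sample error of the relaxed Lasso when the selected model is of the same order as $n$.

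This paper gives such a formula. Let $r,\tilde r$ be the residual vectors of the two stages, and let $k,\tilde k$ be their numbers of non-zero coefficients. Under the Gaussian assumptions of Section 3, with $\log p=o(n)$ and $k\le(1-\delta)n$, the prediction error of the second stage is
$$\frac{n}{(n-\tilde k)^2}\,\Big\|\tilde r+\frac{S}{n-k}\,r\Big\|^2+o_p(1).$$
Here $S$ is computed from the selected coefficients that lie close to zero. Selection is thus paid for by adding a multiple of the *first-stage* residual to the second-stage residual. Inserting the search degrees of freedom into ordinary generalised cross-validation gives a wrong answer (Section 4.2).

The proofs describe the data conditionally on the Lasso fit. Up to a bounded change of measure, the design orthogonal to the residual is a fresh Gaussian sample, however large $p$ is. The jumps are then handled by integration by parts on an orthant.

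## 2. Relaxed Lasso and corrected residuals

Let $y\in\mathbb R^n$ be the response and $X$ the $n\times p$ design. For $\lambda>0$, the Lasso (Tibshirani, 1996) is
$$b=\hat\beta^\lambda=\arg\min_v\ (2n)^{-1}\|y-Xv\|^2+\lambda\|v\|_1 .$$
Write $\mathcal M$ for its support, $k=|\mathcal M|$, $s_j=\operatorname{sign}(b_j)$ and $r=y-Xb$. For the designs considered below, $b$ is almost surely unique and $G=X_{\mathcal M}^TX_{\mathcal M}$ is invertible (Tibshirani, 2013).

**Definition 1.** For a weight function $w\ge0$, the second-stage estimator is
$$\tilde b=\arg\min_{v:\ \operatorname{supp}v\subseteq\mathcal M}\ (2n)^{-1}\|y-Xv\|^2+\sum_{j\in\mathcal M}w(|b_j|)\,|v_j| .$$
Its support, size, signs, residual and Gram matrix are $\tilde{\mathcal M},\tilde k,\tilde s,\tilde r,\tilde G$. We put $d=\tilde b-b$.

The relaxed Lasso is the case $w\equiv\phi\lambda$, and the Lars–OLS hybrid is the case $w\equiv0$. The choice $w(x)=\lambda^2/(\lambda+x)$ gives a form of the adaptive Lasso (Zou, 2006). The derivative of the SCAD penalty gives a one-step estimator as in Zou and Li (2008), restricted to $\mathcal M$.

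For $w\equiv0$, we call $b+td$ the *linear relaxation* with $t=1-\phi$. This is the version used by Hastie et al. (2020). It agrees with the original relaxed Lasso at $\phi\in\{0,1\}$, and at any intermediate $\phi$ for which it changes no sign.

### 2.1. Corrected residuals

**Definition 2.** Let $S=S_0+S_1$, where
$$S_0=n\sum_{j\in\mathcal M}\exp(-n|b_j|)\,s_jd_j,\qquad S_1=-n\sum_{j\in\tilde{\mathcal M}}(\tilde G^{-1})_{jj}\,s_j\tilde s_j\,w'(|b_j|).$$
For $k<n$, the corrected residuals and the estimated error of $b+td$ are
$$\psi=\frac{\sqrt n\,r}{n-k},\qquad \tilde\psi=\frac{\sqrt n}{n-\tilde k}\Big(\tilde r+\frac{S}{n-k}\,r\Big),\qquad \hat R(t)=\|(1-t)\psi+t\tilde\psi\|^2 .$$

The term $S_0$ estimates the search degrees of freedom. It measures how far the second stage moves coefficients that the Lasso has only just selected. For the relaxed Lasso, $S_1=0$.

### 2.2. A closed form for the relaxation parameter

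For $w\equiv0$, we have $\tilde k=k$ almost surely and $r^T\tilde r=\|\tilde r\|^2$. Put
$$a=1-\|\tilde r\|^2/\|r\|^2,\qquad \hat e=a-S/(n-k). \tag{1}$$
Splitting $\tilde\psi$ along and orthogonally to $r$ gives
$$\hat R(t)=\|\psi\|^2\{(1-t\hat e)^2+t^2a(1-a)\}.$$
For $k\ge1$, the minimiser is
$$1-\hat\phi=\hat t=\frac{\hat e}{\hat e^{\,2}+a(1-a)}, \tag{2}$$
truncated to $[0,1]$ if desired. Once the two fits and their residuals are available, this takes $O(n)$ operations.

## 3. Main results

### 3.1. Setting and assumptions

The observations are independent copies of $(Y_0,X_0)$, where
$$Y_0=X_0^T\beta+\varepsilon_0,\qquad X_0\sim\mathcal N(0,\Sigma),\qquad \varepsilon_0\sim\mathcal N(0,\sigma^2).$$
The noise is independent of $X_0$, and $\Sigma$ is positive definite. The prediction error of a vector $v$ is
$$R(v)=\sigma^2+(v-\beta)^T\Sigma(v-\beta).$$
The penalty $\lambda$ and the function $w$ are deterministic. Fix $\kappa\ge1$ and $0<\delta<1$.

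**Assumption 3.** $\kappa^{-1}\le\sigma^2\le\operatorname{Var}(Y_0)\le\kappa$.

**Assumption 4.** The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

**Assumption 5.** The function $w$ is $\kappa$-Lipschitz and $0\le w\le\kappa\lambda$.

Assumption 5 holds for all the examples above. Nothing is assumed about the sparsity of $\beta$ or the size of its smallest non-zero entry.

The results concern the observable event
$$\mathcal E=\{k\le(1-\delta)n\}.$$
Constants $C$ depend only on $\kappa$ and $\delta$. We write $T=O^*(x)$ if
$$E[\mathbf 1_{\mathcal E}\min(1,|T|)]\le Cx .$$
This is a finite-sample bound. If $x\to0$, it implies $T\mathbf 1_{\mathcal E}=O_p(x)$.

### 3.2. Linear relaxation under arbitrary covariance

Consider the logarithmic slopes of the realised training and test errors of the Lasso,
$$a=\frac12\,\frac{\mathrm d\log\|y-X\hat\beta^\lambda\|^2}{\mathrm d\log\lambda},\qquad e=\frac12\,\frac{\mathrm d\log R(\hat\beta^\lambda)}{\mathrm d\log\lambda}.$$
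On $\mathcal E$ both exist almost surely, and $a$ agrees with (1).

**Theorem 6.** *Let $w\equiv0$. Under Assumption 3, for every $p$, $\Sigma$ and $\lambda$, there is a random variable $\Delta=O^*(n^{-1/2})$ such that, on $\mathcal E$ and for all real $t$,*
$$R(b+td)=R(b)\,\{(1-te)^2+t^2a(1-a)(1+\Delta)\}. \tag{3}$$

The remainder depends neither on $p$ nor on the conditioning of $\Sigma$. It is also a relative error, so the formula remains informative when $a$ is small.

Setting $\Delta=0$ in (3) gives a simple picture. If $e\le0$, no relaxation helps. If $0<e<a$, the best $\phi$ lies strictly between 0 and 1 when $a+e<1$. It is negative when $a+e>1$, so that one should then go beyond least squares.

### 3.3. Estimating the prediction error

The slope $e$ is not observable, and (3) does not cover second stages that remove variables. The next theorem deals with both points. Let
$$\eta=\big(\log(2p)/n\big)^{1/4}.$$

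**Theorem 7.** *Under Assumptions 3–5, for every $\lambda>0$,*
$$\sup_{t\in\mathbb R}\frac{|R(b+td)-\hat R(t)|}{1+t^2}=O^*(\eta).$$
*In particular, $R(\tilde b)=\|\tilde\psi\|^2+O^*(\eta)$. For $w\equiv0$, also $\hat e=e+O^*(\eta)$.*

The estimate uses neither $\Sigma$ nor $\sigma$. It is consistent for all the growth rates $\log p\sim cn^\xi$, $\xi<1$, considered by Meinshausen (2007). This includes $k\log(p/k)\gg n$, where restricted isometry fails at the size of the selected model.

### 3.4. Choice of the penalty parameters

**Corollary 8.** *Let Assumptions 3 and 4 hold, and take $N$ deterministic pairs $(\lambda,w)$ satisfying Assumption 5. Discard those with $k>(1-\delta)n$, and minimise $\hat R(t)$ over the remaining pairs and $t\in[0,1]$. For $0<x\le1$, the probability that the chosen estimator's prediction error exceeds the best in this family by more than $x$ is at most $CN\eta/x$.*

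This follows from Theorem 7, Markov's inequality and a union bound. The same holds with $t$ fixed at 1, which tunes the original relaxed Lasso over a grid of values $(\lambda,\phi)$.

## 4. Independent predictors

Let $\Sigma=I$ and $p/n\to\gamma\in(0,\infty)$. Fix $\sigma>0$, and let $\lambda=\ell/\sqrt n$ with $\ell>0$ fixed. Let the $\sqrt n\beta_j$ be independent copies of a bounded variable $\Theta$, independent of the design and noise, with $\pi=P(\Theta\ne0)\in(0,1)$.

For $\alpha,\tau>0$ and an independent $Z\sim\mathcal N(0,1)$, put
$$\mu=\Theta/\tau,\qquad \hat\mu=\operatorname{sign}(\mu+Z)(|\mu+Z|-\alpha)_+,$$
$$K=\gamma P(\hat\mu\ne0),\qquad m=\gamma E[\operatorname{sign}(\hat\mu)(\mu-\hat\mu)],\qquad q=1-\gamma E[(\mu-\hat\mu)^2\mathbf 1_{\hat\mu\neq0}].$$

We use two known results. First, by Bayati and Montanari (2012), the equations
$$\sigma^2/\tau^2+\gamma E(\mu-\hat\mu)^2=1,\qquad \ell=\alpha\tau(1-K) \tag{4}$$
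have a unique solution $(\alpha,\tau)$. The empirical distribution of $\sqrt n(\beta_j,b_j)$ converges weakly to the law of $\tau(\mu,\hat\mu)$, and $R(b)\to\tau^2$. Second, $k/n\to K$ (Su et al., 2017, Lemma A.1). All limits are in probability. Note that (4) implies $K<1$ and $0<q\le1$.

**Theorem 9.** *In this setting, the prediction error of the linear relaxation converges in probability to*
$$R_\infty(\ell,t)=\tau^2\{(1-te)^2+t^2a(1-a)\},$$
*where $a\in(0,1)$ and $e$ are now the constants given by*
$$\frac a{1-a}=\frac{\alpha^2(K+m^2/q)}{1-K},\qquad \frac e{1-a}=\frac{\alpha m}q. \tag{5}$$

### 4.1. Comparison with the Lasso

Let $R_{\rm lasso}=\inf_\ell R_\infty(\ell,0)$ and
$$F(\alpha)=\gamma\pi(1+\alpha^2)+2\gamma(1-\pi)E(Z-\alpha)_+^2 .$$
The condition $\min_{\alpha\ge0}F(\alpha)<1$ says that the sparsity is below the Donoho–Tanner boundary (see Donoho et al., 2011).

**Theorem 10.** *Fix $\gamma$ and the law of $\Theta$ in the setting of Theorem 9.*

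*(i) If $\ell$ attains $R_{\rm lasso}$, then $R_\infty(\ell,t)=R_{\rm lasso}\{1+t^2a(1-a)\}$. In particular, a least-squares refit multiplies the error by a factor in $(1,5/4]$.*

*(ii) If $\sigma$ is large enough, then $R_\infty(\ell,t)>R_{\rm lasso}$ for all $\ell>0$ and $t>0$.*

*(iii) If $\min F<1$, there is $c>0$ such that, for all small enough $\sigma$, some $\ell>0$ and $t\in(0,1)$ satisfy $R_\infty(\ell,t)\le(1-c)R_{\rm lasso}$.*

Part (i) shows that the two parameters have to be tuned jointly. Parts (ii) and (iii) establish, for linear relaxation in this model, the dependence on the signal-to-noise ratio seen in simulations.

### 4.2. Comparison with generalised cross-validation

Take the least-squares refit in Theorem 10(i). Its true limiting error is $\tau^2(1+a-a^2)$.

Generalised cross-validation with $k$ degrees of freedom, $n\|\tilde r\|^2/(n-k)^2$, converges to $\tau^2(1-a)$. It therefore reports a gain where there is a loss.

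By Theorem 7, $S/(n-k)\to a$. Using $k+S$ degrees of freedom thus gives the limit $\tau^2/(1-a)$, which is too large. Of the three estimates, only that of Definition 2 is consistent.

## 5. Conclusions

Under the Gaussian assumptions above, the effect of relaxing the Lasso can be computed and estimated from a single pair of fits, for dense as well as sparse signals.

Three limitations remain.

- The penalty is fixed or chosen from a deterministic grid.
- The remainder in Theorem 7 is additive and does not resolve losses of order $1/n$. It therefore does not replace rate results for a fixed number of relevant variables.
- Theorems 6, 9 and 10 concern linear relaxation. The original estimator with sign changes is covered by Theorem 7 and Corollary 8.

## 6. Proofs

### 6.1. Notation and auxiliary lemmas

We may assume that $n$ is large and, where $\eta$ appears, that $\eta\le1$. Otherwise the bounds are trivial. Statements of order $O^*(x)$ may be added, multiplied by bounded factors, and altered on events of probability at most $Cx$.

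Let $\varepsilon=y-X\beta$, $\rho=\|r\|$, $u=r/\rho$ and $g=X^Tu$. The optimality conditions give $\rho>0$ almost surely and $g_{\mathcal M}=n\lambda s/\rho$. Choose, measurably in $r$, an $n\times(n-1)$ matrix $U$ whose columns are an orthonormal basis of $r^\perp$. With $W=U^TX$,
$$X=ug^T+UW,\qquad G=W_{\mathcal M}^TW_{\mathcal M}+g_{\mathcal M}g_{\mathcal M}^T .$$

Until Section 6.4, put
$$h=\beta-b,\qquad \tau^2=R(b),\qquad \Sigma_b=\Sigma-\Sigma hh^T\Sigma/\tau^2,\qquad e=h^T\Sigma d/\tau^2 .$$
Section 6.2 shows that $e$ is the slope of Theorem 6 when $w\equiv0$. Direct calculation gives
$$R(b+td)=\tau^2(1-te)^2+t^2d^T\Sigma_bd, \tag{6}$$
$$h^T\Sigma_bh=\sigma^2-\sigma^4/\tau^2,\qquad h^T\Sigma_bd=\sigma^2e,\qquad (\sigma^2/\tau^2)\Sigma\preceq\Sigma_b\preceq\Sigma. \tag{7}$$

Comparing $b$ with $0$ in the first objective, and $\tilde b$ with $b$ in the second, gives
$$\|\tilde r\|^2\le\kappa(\rho^2+2n\lambda\|b\|_1)\le\kappa\|y\|^2. \tag{8}$$
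Both $\|y\|^2$ and $\|\varepsilon\|^2$ are at most $2\kappa n$, outside an event of probability $C/n$.

We use two standard facts. The singular values of a standard Gaussian $N\times k$ matrix, $k\le N$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). For a standard Gaussian vector $Z$ and a Lipschitz field $f$, the second-order Stein formula (Bellec and Zhang, 2021) gives
$$E(Z^Tf-\operatorname{div}f)^2\le E\|f\|^2+E\|\nabla f\|_F^2. \tag{9}$$

#### 6.1.1. The data given the Lasso fit

Let $\mathcal F$ be generated by $(b,r,g)$. Let $Q$ be the law under which $W$ has $n-1$ independent $\mathcal N(0,\Sigma_b)$ rows.

**Lemma 11.** *On $\mathcal E$, the following hold.*

*(a) Given $\mathcal F$, the law of $W$ has density proportional to $\det G$ with respect to $Q$. Consequently, for every function $T\ge0$ of the data,*
$$E(T\mid\mathcal F)\le\delta^{-1}(E_QT^2)^{1/2}. \tag{10}$$

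*(b) Given $(\mathcal M,s,r,X)$, the vector $b_{\mathcal M}$ has density proportional to*
$$\exp\{-\|r+X(b-\beta)\|^2/(2\sigma^2)\}$$
*on the open orthant with signs $s$.*

The calculation is of Kac–Rice type (Azaïs and Wschebor, 2009). For fixed designs, related descriptions appear in Zhou (2014) and Lee et al. (2016). Conditioning a Gaussian design on one fit in order to study another is also used by Celentano and Montanari (2021).

**Proof.** Fix $\mathcal M$ and $s$, and let $\mathsf p$ be the density of $(y,X)$. For $z\in\mathbb R^k$, put
$$v_z=G^{-1}(X_{\mathcal M}^Ty-z),\qquad r_z=y-X_{\mathcal M}v_z.$$
For fixed $X$, the map $(v,r)\mapsto(y,z)=(r+X_{\mathcal M}v,X_{\mathcal M}^Tr)$ has Jacobian $\det G$. For fixed $r$, the map $X\mapsto(g,W)$ is orthogonal, and $z=\rho g_{\mathcal M}$. Hence, for almost every $z$,
$$Ef(v_z,r_z,X)=\int f\,\rho^{-k}\det G\ \mathsf p(r+X_{\mathcal M}v,X)\,\mathrm dv\,\mathrm dr\,\mathrm dg_{\mathcal M^c}\,\mathrm dW, \tag{11}$$
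where $g_{\mathcal M}=z/\rho$.

If $f$ is continuous with compact support in $\{r\ne0,\det G>0\}$, both sides are continuous in $z$. Thus (11) holds at $z=n\lambda s$ for such $f$, and then for all measurable $f\ge0$.

The Lasso has support $\mathcal M$ and signs $s$ exactly when $\operatorname{sign}v=s$ and $\rho\|g\|_\infty\le n\lambda$. In that case $b_{\mathcal M}=v$. Reading (11) as a function of $v$ proves (b). Formula (11) also shows that the inactive constraints are almost surely strict, so $\lambda$ is not a knot of the Lasso path.

The selection conditions do not involve $W$. For fixed $b$, the function $\mathsf p(r+Xb,X)$ is the density of $n$ independent copies of $(Y_0-X_0^Tb,X_0)$. Under this density, $X-rh^T\Sigma/\tau^2$ is independent of $r$ and has independent $\mathcal N(0,\Sigma_b)$ rows. So $W$ has law $Q$ and is independent of $(r,g)$. This proves the first claim in (a).

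To prove (10), whiten $W_{\mathcal M}$ and rotate the transformed $g_{\mathcal M}$ onto a coordinate axis. By Gram–Schmidt, $\det G$ is under $Q$ a constant times a product of independent variables
$$\chi^2_{n-1}\cdots\chi^2_{n-k+1}\,(\chi^2_{n-k}+c),\qquad c\ge0.$$
Therefore
$$\frac{E_Q(\det G)^2}{(E_Q\det G)^2}\le\prod_{i=n-k}^{n-1}\Big(1+\frac2i\Big)\le\frac{n^2}{(n-k)^2}.$$
Cauchy–Schwarz gives (10). For $k=0$, the same argument applies with $\det G=1$. □

#### 6.1.2. The first stage

**Lemma 12.** *Under Assumption 3,*
$$r^T\varepsilon/n=\sigma^2(1-k/n)+O^*(n^{-1/2}),\qquad \|\psi\|=\tau+O^*(n^{-1/2}).$$
*On $\mathcal E$, both $\tau$ and $\rho/\sqrt n$ lie in $[1/C,C]$, outside an event of probability $Cn^{-1/2}$.*

The second relation is generalised cross-validation for the Lasso. We include a proof because we need it without conditions on $p$ or $\Sigma$.

**Proof.** Given $X$, the residual is a 1-Lipschitz function of $y$ with divergence $n-k$ (Tibshirani and Taylor, 2012). The first claim follows from (9) and $\rho\le\|y\|$.

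Since $\varepsilon=r-Xh$, we have $U^T\varepsilon=-Wh$. By (7), under $Q$,
$$\|Wh\|^2\sim(\sigma^2-\sigma^4/\tau^2)\chi^2_{n-1}.$$
Also $\|\varepsilon\|^2/n=\sigma^2+O^*(n^{-1/2})$. Subtracting and using (10),
$$(u^T\varepsilon)^2/n=\sigma^4/\tau^2+O^*(n^{-1/2}). \tag{12}$$

Outside an event of probability $Cn^{-1/2}$, the factors $\rho/\sqrt n$ and $u^T\varepsilon/\sqrt n$ are bounded above, and their product is at least $\sigma^2\delta/2$. Both are then bounded below, and (12) bounds $\tau$ above. Also $\tau\ge\sigma$. Squaring the first claim and substituting (12) gives the second. □

#### 6.1.3. The second stage

**Lemma 13.** *Under Assumptions 3 and 5,*
$$n^{-1}(Wh)^TWd=(1-\tilde k/n)\,\sigma^2e+O^*(n^{-1/2}), \tag{13}$$
$$n^{-1}\|Wd\|^2=(1-\tilde k/n)^2\,d^T\Sigma_bd+O^*(n^{-1/2}). \tag{14}$$

**Proof.** We apply, under $Q$, Stein identities of the kind developed by Bellec (2023). Condition on $\mathcal F$, with $k\le(1-\delta)n$ and $\rho^2+2n\lambda\|b\|_1\le2\kappa n$. By (10), it suffices to show that each remainder $T$ satisfies $E_Q\min(1,|T|)^2\le C/n$.

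*Regularity.* Write $W=V\Sigma_b^{1/2}$, with $V$ standard Gaussian under $Q$. Put $z=\Sigma_b^{1/2}d$ and $\xi=Vz=Wd$. We have
$$\|r-Xd\|^2=(\rho-g^Td)^2+\|Vz\|^2 .$$
Thus $z$ minimises $\|Vz\|^2/2$ plus a convex function not depending on $V$, over the $k$-dimensional space $L=\Sigma_b^{1/2}\mathbb R^{\mathcal M}$. By (8), $\|\xi\|\le\|\tilde r\|\le C\sqrt n$.

Let $\mathcal V$ be the set of $V$ whose singular values on $L$ lie in $[\sqrt n/C,C\sqrt n]$. Its complement has exponentially small probability. On $\mathcal V$, $\|z\|\le C$. For $V,V'\in\mathcal V$, monotonicity of the subdifferential gives
$$(z-z')^T(V^TVz-V'^TV'z')\le0,$$
and so $\|z-z'\|\le Cn^{-1/2}\|V-V'\|_F$. The same Lipschitz bound holds for $\xi/\sqrt n$.

By Kirszbraun's theorem, followed by projection onto balls, extend $z\in L$ and $\xi$ to all $V$ with the same bounds. As their ranges have dimension at most $n$,
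$$\|z\|\le C,\qquad \|\xi\|^2\le Cn,\qquad \|\nabla z\|_F^2\le C,\qquad \|\nabla\xi\|_F^2\le Cn. \tag{15}$$

*Derivatives.* On the subset of $\mathcal V$ with a given $(\tilde{\mathcal M},\tilde s)$, the vector $z$ agrees with the smooth solution of the stationarity equations. Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. So, almost everywhere on $\mathcal V$,
$$\mathrm dz=-B(\mathrm dV^T\xi+V^T\mathrm dV\,z),\qquad \mathrm d\xi=(I-VBV^T)\,\mathrm dV\,z-VB\,\mathrm dV^T\xi .$$
Here $B=\Sigma_b^{1/2}\tilde G^{-1}\Sigma_b^{1/2}$, with $\tilde G^{-1}$ padded by zeros.

Since $\tilde G=W_{\tilde{\mathcal M}}^TW_{\tilde{\mathcal M}}+g_{\tilde{\mathcal M}}g_{\tilde{\mathcal M}}^T$, we have
$$\|B\|\le C/n,\qquad \|VB\|\le C/\sqrt n,\qquad |\operatorname{tr}(I-VBV^T)-(n-\tilde k)|\le1 .$$
Put $\nu=1+\operatorname{tr}B\in[1,C]$.

*Two applications of (9).* Let $\bar h=\Sigma_b^{1/2}h$, so that $\|\bar h\|\le\sigma$. On $\mathcal V$, the matrix field $\xi\bar h^T$ has divergence
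$$\operatorname{tr}(I-VBV^T)\,z^T\bar h-\xi^TVB\bar h .$$
The last term is bounded, and $z^T\bar h=\sigma^2e$. Thus (9) and (15) give (13).

The field $\xi z^T$ has divergence
$$\operatorname{tr}(I-VBV^T)\|z\|^2-\operatorname{tr}(B)\|\xi\|^2-2\xi^TVBz .$$
In the same way, with $\approx$ denoting a remainder of the required size,
$$\nu\|\xi\|^2/n\approx(1-\tilde k/n)\|z\|^2. \tag{16}$$

*A row-wise application.* Let $V_i$ be row $i$ of $V$. Let $E_i$, $\nabla_i$ and $\operatorname{div}_i$ act on this row only. Put $z^i=E_iz$ and $\xi_i^\circ=V_i^Tz^i$.

Apply (9) in row $i$ to $z-z^i$, and use the Gaussian Poincaré inequality. Summing over $i$,
$$\sum_iE_Q\|z-z^i\|^2\le C,\qquad \sum_iE_Q(V_i^Tz-\operatorname{div}_iz-\xi_i^\circ)^2\le C .$$
On $\mathcal V$, $V_i^Tz-\operatorname{div}_iz=\nu\xi_i+(VBz)_i$. Hence
$$\nu^2\|\xi\|^2/n\approx\|\xi^\circ\|^2/n,\qquad n^{-1}\sum_i\|z^i\|^2\approx\|z\|^2 .$$

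The variables $T_i=(\xi_i^\circ)^2-\|z^i\|^2$ satisfy $E_iT_i=0$. So, for $l\ne i$,
$$E_QT_iT_l=E_Q(T_i-E_lT_i)(T_l-E_iT_l).$$
Integrating first over $V_i$ gives $E_Q\|\nabla_lT_i\|^2\le CE_Q\|\nabla_lz\|_F^2$. The Poincaré inequality and (15) now yield
$$E_Q\Big(\sum_iT_i\Big)^2\le Cn+\sum_i\sum_{l\ne i}E_Q\|\nabla_lT_i\|^2\le Cn .$$
It follows that
$$\nu^2\|\xi\|^2/n\approx\|z\|^2. \tag{17}$$

Using (16), then (17), then (16) again,
$$\frac{\|\xi\|^2}n\approx\Big(1-\frac{\tilde k}n\Big)\frac{\|z\|^2}\nu\approx\Big(1-\frac{\tilde k}n\Big)\frac{\nu\|\xi\|^2}n\approx\Big(1-\frac{\tilde k}n\Big)^2\|z\|^2 .$$
This is (14). □

#### 6.1.4. The effect of selection

**Lemma 14.** *Under Assumptions 3–5,*
$$\frac{\varepsilon^TXd}{n\sigma^2}=\frac{\tilde k-k+S}n+O^*(\eta).$$
*On $\mathcal E$, both $\|d\|$ and $|S|/n$ are at most $C$, outside an event of probability $C\eta$.*

**Proof.** The case $k=0$ is trivial. Let $\mathcal G$ be the part of $\mathcal E$ on which
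$$C^{-1}nI\preceq W_{\mathcal M}^TW_{\mathcal M}\preceq CnI,\qquad \|X_{\mathcal M}\|^2\le Cn\log(2p).$$
Then $P(\mathcal E\setminus\mathcal G)\le Cn^{-1/2}$. For the first condition, use (7), (10) and Lemma 12. For the second, take a union bound over the at most $(2p)^n$ sets of size at most $n$.

The event $\mathcal G$ is determined by $(\mathcal M,s,r,X)$. We condition on these variables and then integrate over $\mathcal G$. All expectations below are restricted to $\mathcal G$.

*Bounds.* For $j\in\mathcal M$, put
$$x_j=|b_j|,\qquad D_j=s_jd_j,\qquad \zeta_j=s_j(X^T\varepsilon)_j/\sigma^2 .$$
By Lemma 11(b), $x$ has a density on the positive orthant whose negative logarithm has gradient $\zeta$. Its Hessian $H$ is constant, with $\|H\|\le Cn\log(2p)$. Conditioning on $\varepsilon$ and bounding a Gaussian maximum gives
$$E\|\zeta\|_\infty^2\le Cn\log(2p)=Cn^2\eta^4 .$$
By (8), $\|Xd\|\le C\|y\|$ and $\|D\|\le C\|y\|/\sqrt n$.

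Strong convexity makes $D$ a Lipschitz function of $x$. On the set with a given $(\tilde{\mathcal M},\tilde s)$,
$$\tilde b_{\tilde{\mathcal M}}=\tilde G^{-1}\big\{X_{\tilde{\mathcal M}}^T(r+Xb)-n(\tilde s_jw(x_j))_{j\in\tilde{\mathcal M}}\big\}.$$
Differentiating, we obtain almost everywhere
$$\operatorname{div}D=\tilde k-k+S_1,\qquad |\partial_jD_j|\le C,\qquad \|\nabla D\|_F^2\le Cn\log(2p).$$

*Integration by parts.* Write $\mathcal Af=\zeta^Tf-\operatorname{div}f$. Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth, and suppose $f_j=0$ on $\{x_j=0\}$ for every $j$. Then
$$E\mathcal Af=0,\qquad E(\mathcal Af)^2=E\{f^THf+\operatorname{tr}[(\nabla f)^2]\}. \tag{18}$$

To see this, first let $f$ be smooth. Integration by parts has no boundary term. It gives the first identity and $E(\mathcal Af)^2=Ef^T\nabla\mathcal Af$. Moreover,
$$f^T\nabla\mathcal Af=f^THf+\operatorname{tr}[(\nabla f)^2]+\mathcal A\bar f,\qquad \bar f_j=\sum_if_i\,\partial_if_j .$$
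The component $\bar f_j$ again vanishes on $\{x_j=0\}$, so $E\mathcal A\bar f=0$. For general $f$, extend $f_j$ oddly in $x_j$ and evenly in the other coordinates, mollify symmetrically, and pass to the limit.

*Coefficients near zero.* Put $\omega_j=\exp(-nx_j)$. Apply the first identity in (18) to a field whose only non-zero component is $f_j=(1-\omega_j)T$. This gives
$$nE\omega_jT=E(1-\omega_j)(\zeta_jT-\partial_jT).$$
Take $T=1$ and $T=D_j^2$, and sum over $j$:
$$E\sum_j\omega_j\le Cn\eta^2,\qquad E\sum_j\omega_jD_j^2\le n^{-1}E\big(\|\zeta\|_\infty\|D\|^2+C\|D\|_1\big)\le C\eta^2. \tag{19}$$

Now let $f_j=(1-\omega_j)D_j$ for all $j$. By (18) and (19),
$$E(\mathcal Af)^2\le Cn\log(2p)+2n^2E\sum_j\omega_j^2D_j^2\le Cn^2\eta^2. \tag{20}$$

Write $\zeta_j=\bar\zeta+\zeta_j^\circ$, where $\bar\zeta$ is the average over $\mathcal M$. We have
$$X_{\mathcal M}^T\varepsilon=(u^T\varepsilon)g_{\mathcal M}+W_{\mathcal M}^TU^T\varepsilon,$$
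and $s_jg_j$ is the same for all $j\in\mathcal M$. Therefore $\|\zeta^\circ\|\le C\sqrt n\|\varepsilon\|$.

Expanding $\mathcal Af$ and using $S_0=n\sum_j\omega_jD_j$,
$$\zeta^TD-\operatorname{div}D=(1+\bar\zeta/n)S_0+\mathcal Af+\sum_j\omega_j\zeta_j^\circ D_j-\sum_j\omega_j\partial_jD_j .$$
By (19), (20) and Cauchy–Schwarz, each of the last three terms has expected absolute value at most $Cn\eta$. Also $E|\bar\zeta|/n\le C\eta^2$.

The left side is at most $C\|\varepsilon\|\|y\|+Cn$ in absolute value. Hence $|S_0|\le Cn$ outside an event of probability $C\eta$, and so $\bar\zeta S_0/n^2=O^*(\eta)$. Since $\zeta^TD=\varepsilon^TXd/\sigma^2$ and $|S_1|\le Cn$, the claims follow. □

### 6.2. Proof of Theorem 6

If $k=0$, take $\Delta=0$. Otherwise, for $w\equiv0$,
$$d_{\mathcal M}=n\lambda G^{-1}s=\rho G^{-1}g_{\mathcal M}=-\lambda\,\mathrm db_{\mathcal M}/\mathrm d\lambda .$$
The test slope is therefore $h^T\Sigma d/\tau^2$, as claimed in Section 6.1. The vector $Xd$ is the projection of $r$ onto the selected columns. Hence $u^TXd=\rho a$ and $\|Xd\|^2=\rho^2a$, so that
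$$\|Wd\|^2=\rho^2a(1-a).$$

By the Sherman–Morrison formula,
$$d_{\mathcal M}=\rho(1-a)(W_{\mathcal M}^TW_{\mathcal M})^{-1}g_{\mathcal M},\qquad \frac a{1-a}=g_{\mathcal M}^T(W_{\mathcal M}^TW_{\mathcal M})^{-1}g_{\mathcal M}. \tag{21}$$

Under $Q$, whiten $W_{\mathcal M}$ and rotate the transformed $g_{\mathcal M}$ onto the first axis. The whitened $d$ is then proportional to $(1,-\theta)$, where $\theta$ is the coefficient vector from regressing the first column on the others. That regression has residual sum of squares $\chi^2_{n-k}$, and $\|\theta\|^2\sim\chi^2_{k-1}/\chi^2_{n-k+1}$. Thus
$$\frac{d^T\Sigma_bd}{\|Wd\|^2}\sim\frac{1+\chi^2_{k-1}/\chi^2_{n-k+1}}{\chi^2_{n-k}} .$$

By (10), this ratio equals $n(n-k)^{-2}\{1+O^*(n^{-1/2})\}$. Lemma 12 gives
$$d^T\Sigma_bd=\tau^2a(1-a)\{1+O^*(n^{-1/2})\}.$$
Substituting into (6) completes the proof. □

### 6.3. Proof of Theorem 7

Split $\varepsilon^TXd$ along $u$ and its orthogonal complement. Since $u^TXd=\rho-u^T\tilde r$ and $U^T\varepsilon=-Wh$,
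$$\varepsilon^TXd=(r^T\varepsilon)(1-u^T\tilde r/\rho)-(Wh)^TWd .$$
Use Lemma 14 on the left, and Lemma 12 and (13) on the right. After rearranging,
$$\frac{n-\tilde k}n(1-e)=\frac{(n-k)\,u^T\tilde r/\rho+S}n+O^*(\eta). \tag{22}$$
All factors involved are bounded outside an event of probability $C\eta$, by (8) and Lemmas 12 and 14. For $w\equiv0$, (22) says that $\hat e=e+O^*(\eta)$.

Multiply (22) by $n\|\psi\|/(n-\tilde k)$ and use Lemma 12. This gives
$$u^T\tilde\psi=\tau(1-e)+O^*(\eta).$$
Also $u^T\psi=\tau+O^*(\eta)$ and $U^T\psi=0$. By (14),
$$\|U^T\tilde\psi\|^2=\frac{n\|Wd\|^2}{(n-\tilde k)^2}=d^T\Sigma_bd+O^*(\eta).$$
The three coefficients of the quadratic $\hat R(t)$ therefore agree with those of (6) up to $O^*(\eta)$. □

### 6.4. Proof of Theorem 9

From now on, $\tau$ is the constant in (4). We apply the preceding results conditionally on $\beta$, with $\delta<1-K$.

The empirical distribution of $\sqrt n(\beta_j,b_j)$ converges, and so does $k/n$. The fraction of indices with $0<\sqrt n|b_j|<x$ therefore tends to zero as $n\to\infty$ and then $x\to0$. Since $\Theta$ is bounded and $R(b)$ converges, it follows that
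$$s^Th_{\mathcal M}/\sqrt n\to\tau m,\qquad R(b)-\|h_{\mathcal M}\|^2\to\tau^2q .$$
By Lemma 12, $\rho/\sqrt n\to\tau(1-K)$ and $n\lambda/\rho\to\alpha$.

Under $Q$, the rows of $W_{\mathcal M}$ have covariance $\Gamma=I-h_{\mathcal M}h_{\mathcal M}^T/R(b)$. The Sherman–Morrison formula gives
$$s^T\Gamma^{-1}s/n\to K+m^2/q,\qquad h_{\mathcal M}^T\Gamma^{-1}s/\sqrt n\to\tau m/q,$$
and $\|\Gamma^{-1}\|$ is bounded in probability.

For each fixed $v\ne0$, under $Q$,
$$\frac{v^T\Gamma^{-1}v}{v^T(W_{\mathcal M}^TW_{\mathcal M})^{-1}v}\sim\chi^2_{n-k}.$$
By polarisation and (10), we may replace $(W_{\mathcal M}^TW_{\mathcal M})^{-1}$ by $\Gamma^{-1}/(n-k)$ in the bilinear forms that give $a$ and $e$ through (21). This yields (5), and Theorem 6 completes the proof. □

### 6.5. Proof of Theorem 10

The left side of the first equation in (4) has derivative $-2q$ in $\log\tau$ and $2m$ in $\alpha$, at any solution. It is strictly decreasing in $\tau$. For every $\alpha>0$ with $2\gamma E(Z-\alpha)_+^2<1$, it thus defines a smooth function $\tau(\alpha)$, with
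$$\mathrm d\log\tau/\mathrm d\alpha=m/q. \tag{23}$$
Such an $\alpha$ corresponds to a penalty $\ell>0$ exactly when $K<1$. By (5),
$$\frac{\tau^2}{\min_{t\in\mathbb R}R_\infty(\ell,t)}=1+\frac{e^2}{a(1-a)}=1+\frac{m^2(1-K)}{q(Kq+m^2)}. \tag{24}$$

*(i)* The admissible values of $\alpha$ form an open set. At a minimiser, (23) gives $m=0$ and hence $e=0$. Finally, $0<a(1-a)\le1/4$.

*(ii)* If $m\le0$, then $e\le0$ and $R_\infty(\ell,t)>\tau^2$ for all $t>0$. It remains to treat $m>0$.

Put $\vartheta=\|\Theta\|_\infty/\sigma$, so that $|\mu|\le\vartheta$ and $\vartheta\to0$ as $\sigma\to\infty$. For fixed $\tau$, the density $\exp(-\Psi)$ of $T=|\mu+Z|$ is proportional to
$$\exp(-x^2/2)\,E[\exp(-\mu^2/2)\cosh(\mu x)],\qquad x\ge0.$$
Hence $\Psi'(0)=0$, $\Psi'(x)\ge x-\vartheta$ and $\Psi''\ge1-\vartheta^2>0$.

Let $H$ now denote the hazard rate of $T$ at $\alpha$, and let $J=E(T-\alpha\mid T>\alpha)$. Direct integration gives $m=K(\alpha-H)$. The conditional density of $T-\alpha$ is at most $H$, so $J\ge1/(2H)$. Therefore
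$$H=E(\Psi'(T)\mid T>\alpha)\ge\alpha+\frac1{2H}-\vartheta,$$
$$\partial_\alpha H=H\{H-\Psi'(\alpha)\}\ge(1-\vartheta^2)HJ\ge\frac{1-\vartheta^2}2 .$$

Where $m\ge0$, we have $H\le\alpha$. The first inequality then gives $\alpha\ge1/(2\vartheta)$ and $m/K\le\vartheta$. Gaussian tail bounds give $\alpha^2K\to0$ and $q\to1$, uniformly on this set.

Differentiating the normal densities through $\mu=\Theta/\tau$ gives
$$-\vartheta HK\le\partial_{\log\tau}K\le0,\qquad |\partial_{\log\tau}\Psi(\alpha)|\le\vartheta(\alpha+\vartheta).$$
So $|\partial_{\log\tau}H|\le3\vartheta\alpha^2$ where $m\ge0$. Together with (23), this shows that, for large $\sigma$ and along the curve $\tau(\alpha)$,
$$\frac{\mathrm dK}{\mathrm d\alpha}\le0,\qquad \frac{\mathrm d(m/K)}{\mathrm d\alpha}\le\frac23\qquad\text{wherever } m\ge0. \tag{25}$$

Suppose $m(\alpha)>0$. Since $m<0$ below $1/(2\vartheta)$, there is a largest zero $\alpha'<\alpha$ of $m$. It is admissible because $K(\alpha')<1$. By (23), (25) and $q\le1$,
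$$\log\frac{\tau(\alpha)^2}{\tau(\alpha')^2}\ge2K(\alpha)\int_{\alpha'}^{\alpha}\frac mK\ge\frac32\,\frac{m(\alpha)^2}{K(\alpha)} .$$
By (24), relaxation lowers the logarithm of the error by at most $m^2/(q^2K)$. This is smaller once $q^2>2/3$. Hence $R_\infty(\ell,t)>\tau(\alpha')^2\ge R_{\rm lasso}$.

*(iii)* The function $F$ is strictly convex and $F'(0)<0$. Let $\alpha_\star>0$ be its minimiser.

Consider solutions of (4) with $\sigma\to0$ and $\tau/\sigma$ bounded. Then $|\mu|\to\infty$ on $\{\Theta\ne0\}$. Pass to a subsequence on which $\alpha$ converges in $[0,\infty]$. Fatou's lemma gives $\liminf\gamma E(\mu-\hat\mu)^2\ge F(\alpha_\star)$. Consequently,
$$\limsup_{\sigma\to0}\sigma^2/R_{\rm lasso}\le1-F(\alpha_\star). \tag{26}$$

Now fix $\alpha>\alpha_\star$ with $F(\alpha)<1$. The risk of soft-thresholding is at most $1+\alpha^2$, so $\sigma^2/\tau^2\ge1-F(\alpha)$ and $\tau\to0$. By dominated convergence,
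$$\sigma^2/\tau^2\to1-F(\alpha),\qquad q\to1-F(\alpha),\qquad m\to F'(\alpha)/2,\qquad K\to F''(\alpha)/2 .$$

These limits satisfy $1-K=q+\alpha m>0$ and $0<m<\alpha K$. In particular, $\alpha$ is admissible for small $\sigma$. In terms of the limiting values, (24) gives
$$\lim_{\sigma\to0}\frac{\sigma^2}{\min_tR_\infty}=q+\frac{m^2(q+\alpha m)}{Kq+m^2}>q+\frac{m^2}K .$$

Since $F''$ is decreasing,
$$F(\alpha)-F(\alpha_\star)\le\frac1{F''(\alpha)}\int_{\alpha_\star}^\alpha F'F''=\frac{m^2}K .$$
The limit above is thus strictly larger than the bound in (26).

Finally, the minimising $t$ is $e/\{e^2+a(1-a)\}$. As $\alpha\downarrow\alpha_\star$, the limiting $e$ tends to zero through positive values, while $a(1-a)$ stays bounded away from zero. Choosing $\alpha$ close enough to $\alpha_\star$ gives $t\in(0,1)$. □
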